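# On the Learnability of Probabilistic Automata without Distinguishability

Claude

*Autonomous unpublished manuscript*

State-merging algorithms for probabilistic automata assume that distinct states are statistically distinguishable, because automata of width two can already encode noisy parity. We prove that, at bounded width, modular counting is the only obstacle. For every $w$ and $k$, the automata of width at most $w$ whose graphs contain no modular counter of length $k$ can be learned in KL-divergence in polynomial time. Nothing is assumed about the probabilities, and the automata may be nondeterministic. The proof shows that marginals of bounded order control the $L_1$ distance up to a polynomial factor.

We also prove the converse. A minor-closed class of graphs is learnable with polynomially many statistical queries if and only if its widths and its counter lengths are bounded. As an application, constant-width monotone read-once branching programs are learnable in polynomial time from noisy random examples, under any unknown product distribution.

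## 1. INTRODUCTION

Which probabilistic automata can be learned from the strings they generate? Kearns *et al.* [15] showed that acyclic probabilistic finite automata (APFAs) of width two are as hard to learn as parity with noise. Ron, Singer, and Tishby [21] showed that APFAs become learnable if every two states are *distinguishable*, in the sense that some single string has noticeably different probabilities from the two states.

A wide gap separates these results. Distinguishability fails for very simple sources, such as one that emits a random bit, then many independent random bits, and then the first bit again. The hard instances, on the other hand, use a very particular mechanism: they maintain a sum modulo two over many steps. It is natural to ask whether any other mechanism can make learning hard.

We show that at bounded width there is no other. A *counter* is a sequence of stages in the graph of the automaton, each of which offers one word that preserves a residue and another that increments it. Our main result (Theorem 1) is a polynomial-time algorithm for all automata of bounded width and bounded counter length. The graph is unknown and may change arbitrarily from level to level. States may be arbitrarily similar, probabilities arbitrarily small, and transition matrices singular. The target may also be nondeterministic, that is, a hidden Markov model with time-varying parameters.

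The condition is exact. For a class of graphs closed under a natural minor operation, either Theorem 1 applies or no polynomial statistical query algorithm exists (Theorem 3). For each fixed width $w\ge2$, the best exponent grows at least linearly and at most polynomially with the counter length. The dependence of our exponent on $w$ is enormous, so the result is a classification and not a practical method.

The algorithm folds nodes level by level, as in [21], but its similarity test compares the probabilities of *patterns* that specify a bounded number of positions. The main work is to prove that this test misses nothing (Theorem 2). We first show that, in the absence of long counters, one out of any sufficiently many consecutive blocks can be erased while a constant fraction of a signal survives. We then show that, in every automaton of bounded width, the ability to erase one block implies the ability to erase all but boundedly many symbols.

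### 1.1. *Other Related Work*

State merging was extended to automata with cycles in [7, 20], and the role of distinguishability is studied in [1]. Spectral methods assume nonsingularity instead [12, 19]. Other positive results use conditional samples [13] or a random target [6]. Theorem 1 restricts only the graph. It is incomparable with the theorem of [21], which allows large width and long counters.

The closest earlier results concern mixtures of a constant number of product distributions, which are the automata whose state never changes. Feldman, O'Donnell, and Servedio [11] learn these in polynomial time. Chen and Moitra [5] and Kwon *et al.* [16] bound their variation distance by differences of low-order moments. Theorem 2 extends such bounds to automata whose states move, merge, and branch. The argument for mixtures eliminates one component at a time, and a different induction is needed here.

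Counter-free automata are classical [18]; see [9] for weighted versions. Programs over aperiodic monoids compute functions in $\mathrm{AC}^0$ [2], as do constant-width monotone programs [8]. They are therefore learnable under the uniform distribution in quasi-polynomial time [17]. Polynomial time is known for width two [10]. We know of no earlier polynomial bound for every constant width.

Our proofs use Simon's factorization theorem [22], standard facts on unambiguous relations [3], which we reprove, and the orthogonality argument of Blum *et al.* [4].

### 1.2. *Organization of the Paper*

Sections 2 and 3 contain the definitions and the learning model. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 proves the converse, Section 7 gives applications, and Section 8 lists open problems. The two main lemmas are proved in the Appendix.

## 2. PRELIMINARIES

An *automaton* $M$ of depth $D$ over an alphabet $\Sigma$ consists of

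- finite sets of states $Q_0,\dots,Q_D$, one for each *level*;
- a probability distribution $\beta$ on $Q_0$, written as a row vector;
- nonnegative $Q_{t-1}\times Q_t$ matrices $A_t(\sigma)$, for $1\le t\le D$ and $\sigma\in\Sigma$, such that every row of $A_t(*)=\sum_\sigma A_t(\sigma)$ sums to one.

The *width* of $M$ is $\max_t|Q_t|$. A *pattern* on $(s,t]$ is a string $\pi$ of length $t-s$ over $\Sigma\cup\{*\}$. Its *order* is the number of its symbols other than $*$. A *word* is a pattern without stars. We put
$$A(\pi)=A_{s+1}(\pi_1)\cdots A_t(\pi_{t-s}),$$
and write $\bar A_{s,t}$ for this product when $\pi$ consists only of stars. The automaton generates a word $u\in\Sigma^D$ with probability $P^M(u)=\beta A(u)\mathbf 1$.

We write $q\xrightarrow{u}q'$ if $A(u)_{q,q'}>0$. The *graph* of $M$ has the labeled edges $q\xrightarrow{\sigma}q'$. We call $M$ an *APFA* if $\beta$ is a point mass and no state has two outgoing edges with the same label.

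**Definition 2.1.** A *counter* of length $k$ and modulus $c\ge2$ consists of levels $t_0<\dots<t_k$, distinct states $q_{i,a}$ $(a\in\mathbb Z_c)$ at each level $t_i$, and words $u_i,v_i$ on $(t_{i-1},t_i]$, such that for all $1\le i\le k$ and all $a$,
$$q_{i-1,a}\xrightarrow{u_i}q_{i,a}\qquad\text{and}\qquad q_{i-1,a}\xrightarrow{v_i}q_{i,a+1}.$$

The leveled APFAs of [21] generate strings of varying length. They fit our definition after short strings are padded with the final symbol. This adds one absorbing state to each level and creates no counter.

## 3. THE LEARNING MODEL

The learner is given $\Sigma$, $D$, the bounds $w$ and $k$, parameters $\varepsilon,\delta\in(0,1)$, and independent samples from $P^M$. With probability at least $1-\delta$ it must output an automaton $H$ that is *$\varepsilon$-good*, meaning that
$$\mathcal D_{KL}[P^M\|P^H]=\sum_uP^M(u)\ln\frac{P^M(u)}{P^H(u)}\le\varepsilon .$$
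The hypothesis may be wider than the target.

A *statistical query* [14] of tolerance $\tau$ specifies a function $\phi:\Sigma^D\to[-1,1]$ and returns its expectation under $P^M$ to within $\tau$. A class is *polynomially SQ-learnable* if it can be learned from such queries, with success probability at least $2/3$, so that the number of queries and $1/\tau$ are polynomial in $D$, $|\Sigma|$, $1/\varepsilon$, and the width of the target.

## 4. THE LEARNING ALGORITHM

### 4.1. *An Informal Description of the Algorithm*

The algorithm builds a deterministic graph one level at a time. A node $v$ at level $t-1$ stands for the set of prefixes that reach it. Each pair $c=(v,\sigma)$ is a *candidate* for level $t$ and stands for those prefixes extended by $\sigma$.

The *signature* of $c$ lists, for every pattern $\pi$ on $(t,D]$ of order at most $K$, the conditional probability that the rest of the string matches $\pi$. Candidates with close signatures are folded into one node. Rare candidates are sent to a node *small*$(t)$, which is afterwards treated like any other node. A node need not correspond to a single state of the target.

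### 4.2. *A Formal Description of the Algorithm*

Write $P=P^M$. Let $P(c)$ be the probability that the prefix belongs to $c$. Let $P(c,\pi)$ be the probability that, in addition, the suffix matches $\pi$. The parameters are set in Section 5.3.

```
Algorithm Fold-by-Marginals(K, α, θ, τ)
1. Let level 0 consist of a single node.
2. For t := 1, ..., D:
   (a) For every candidate c and every pattern π on (t,D] of order
       at most K, obtain estimates p(c) and p(c,π) of P(c) and
       P(c,π), each with error at most τ.
   (b) Create the node small(t). For each candidate c in turn:
       i.   If p(c) < θ, direct the edge c to small(t).
       ii.  Else, if a leader c' of this level satisfies
            |p(c,π)/p(c) − p(c',π)/p(c')| ≤ 3α for all π,
            direct c to the node of c'.
       iii. Else declare c a leader and direct it to a new node.
   (c) For each node v of level t−1, give the edges (v,σ)
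       probabilities h(v,σ) proportional to p(v,σ) + 2τ.
3. Output the resulting APFA H.
```

Step 2(a) uses statistical queries, or a fresh sample for each level.

## 5. ANALYSIS OF THE LEARNING ALGORITHM

**Theorem 1.** *For all $w$ and $k$ there is a constant $C(w,k)$ with the following property. If the target has width at most $w$ and no counter of length $k$, then with probability at least $1-\delta$ Algorithm* **Fold-by-Marginals** *outputs an $\varepsilon$-good APFA, in time*
$$(2D|\Sigma|/\varepsilon)^{C(w,k)}\log(2/\delta).$$
*These targets are also polynomially SQ-learnable. For fixed $w$, the constant $C(w,k)$ is bounded by a polynomial in $k$.*

The similarity test is justified by the following inequality.

**Theorem 2.** *For all $w$ and $k$ there are constants $K$ and $b$, polynomially bounded in $k$ for fixed $w$, with the following property. Let $M$ have width at most $w$ and no counter of length $k$. Then for every level $s<D$ and every $x\in\mathbb R^{Q_s}$,*
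$$\sum_u|xA(u)\mathbf 1|\le(2D|\Sigma|)^b\max_\pi|xA(\pi)\mathbf 1|,$$
*where $u$ ranges over the words on $(s,D]$ and $\pi$ over the patterns on $(s,D]$ of order at most $K$.*

### 5.1. *Motivating Discussion*

Think of $x$ as the difference of two distributions on states, and of the left side above as a signal. In a parity automaton, erasing one relevant symbol destroys the signal. Our first lemma says that, without long counters, there cannot be many disjoint blocks each of whose erasure destroys it.

One would like to erase blocks repeatedly until few symbols remain. This fails, because erasing symbols can create counters. For example, an automaton that announces its state after every input symbol may become a parity automaton when the announcements are erased.

We argue instead by induction on the approximate dimension of the vectors $xA(\pi)$, for patterns $\pi$ of low order. Follow one such vector under the all-star pattern for as long as it remains noticeable. Between two levels at which its low-order continuations have full dimension, it generates a system of smaller dimension. The quotient by this vector has smaller dimension as well. Induction therefore controls the whole stretch, however long it is. If all marginals were tiny, we would obtain many consecutive stretches on which erasure destroys the signal, contradicting the first lemma.

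### 5.2. *The Block Inequality*

**Definition 5.1.** Let $m\ge 1$ and $\Gamma\ge1$. An automaton satisfies the *$(m,\Gamma)$ block inequality* if for all levels $t_0<\dots<t_m$, every $x\in\mathbb R^{Q_{t_0}}$, and every seminorm $|\cdot|$ on $\mathbb R^{Q_{t_m}}$,
$$\sum_u|xA(u)|\le\Gamma\sum_{j=1}^m\ \sum_{u',u''}\big|xA(u')\,\bar A_{t_{j-1},t_j}\,A(u'')\big|. \tag{1}$$
Here $u$, $u'$, and $u''$ range over the words on $(t_0,t_m]$, $(t_0,t_{j-1}]$, and $(t_j,t_m]$, respectively.

**Lemma 5.1.** *For every $w$ there are integers $a(w)$ and $\Gamma(w)$ such that every automaton of width at most $w$ with no counter of length $k$ satisfies the $\big((2k)^{a(w)},\Gamma(w)\big)$ block inequality.*

**Lemma 5.2.** *Suppose that an automaton of width at most $w$ satisfies the $(m,\Gamma)$ block inequality. Put*
$$K=(2m)^w,\qquad L=(192\,m^4\Gamma^2D|\Sigma|)^{(9wm)^w}.$$
*Then for all levels $s<T$, every $x\in\mathbb R^{Q_s}$, and every seminorm $|\cdot|$ on $\mathbb R^{Q_T}$,*
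$$\sum_u|xA(u)|\le L\max_\pi|xA(\pi)|, \tag{2}$$
*where $u$ ranges over the words on $(s,T]$ and $\pi$ over the patterns on $(s,T]$ of order at most $K$.*

Both lemmas are proved in the Appendix. Together, with $T=D$ and the seminorm $y\mapsto|y\mathbf 1|$, they prove Theorem 2.

Lemma 5.2 has a converse. A pattern of order $K$ consists only of stars on one of any $K+1$ blocks, so (2) implies the $(K+1,L)$ block inequality. Thus (1) and (2) are equivalent, up to polynomial losses, for all hidden Markov models of bounded width.

### 5.3. *Proof of Theorem 1*

Take $K$ and $L$ from the two lemmas, and set
$$B=48wDL|\Sigma|,\qquad \xi=\frac{\varepsilon^2}{B^3},\qquad \alpha=\frac{\xi}{24DL},$$
$$W=\Big(\frac{2w}\alpha\Big)^w+1,\qquad \theta=\frac{\xi}{12DW|\Sigma|},\qquad \tau=\frac{\alpha\theta}2 .$$
Assume for now that all estimates have error at most $\tau$. If $p(c)\ge\theta$, then every entry of the estimated signature of $c$ has error at most $2\tau/\theta=\alpha$.

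For a node or candidate $c$ of positive probability, let $\beta_c$ be the conditional distribution of the state of $M$, and let $P_c$ be the conditional distribution of the suffix. Then $P_c(\pi)=\beta_cA(\pi)\mathbf 1$. Terms of probability zero are omitted below.

*The number of nodes.* The true signatures of two leaders differ by more than $\alpha$ in some entry. The entries of $A(\pi)\mathbf 1$ lie in $[0,1]$, so the vectors $\beta_c$ of two leaders are more than $\alpha$ apart in $L_1$. They therefore lie in different cells of a grid of side $\alpha/w$. Hence every level has at most $W$ nodes.

*The $L_1$ error.* Two candidates that are directed to the node of the same leader have true signatures within $8\alpha$. By (2), applied to $\beta_c-\beta_{c'}$, their suffix distributions are within $8L\alpha$ in $L_1$. Let $[c]$ be the node to which $c$ is directed. Since $P_{[c]}$ is an average over the candidates directed to it,
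$$\|P_c-P_{[c]}\|_1\le8L\alpha\qquad\text{unless }[c]=\textit{small}(t).$$
The candidates sent to *small*$(t)$ have total probability at most $2W|\Sigma|\theta$.

Each number $p(v,\sigma)+2\tau$ exceeds $P(v,\sigma)$ by an amount in $[\tau,3\tau]$. It follows that $h(v,\sigma)\ge\tau/2$ and
$$\sum_\sigma|P(v)h(v,\sigma)-P(v,\sigma)|\le6|\Sigma|\tau .$$

Let $H_v$ be the distribution that $H$ generates from $v$. Put $E_t=\sum_vP(v)\|P_v-H_v\|_1$, summed over the nodes of level $t$. Splitting according to the next symbol gives
$$\begin{aligned}
E_{t-1}&\le6W|\Sigma|\tau+\sum_cP(c)\|P_c-P_{[c]}\|_1+E_t\\
&\le6W|\Sigma|\tau+8L\alpha+4W|\Sigma|\theta+E_t\ \le\ \xi/D+E_t .
\end{aligned}$$
Since $E_D=0$, we obtain $\|P-P^H\|_1\le\xi$.

*The KL-divergence.* For $0<q\le p\le1$ we have $p\ln(p/q)\le(p-q)(1+\ln(1/q))$. Moreover, $P^H(u)\ge(\tau/2)^D$ and $2/\tau\le(B/\xi)^{w+2}$. Therefore
$$\mathcal D_{KL}[P\|P^H]\le\xi\big(1+D\ln(2/\tau)\big)\le4wD\,\xi\ln(B/\xi)\le4wD\sqrt{B\xi}\le\varepsilon .$$

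*The running time.* There are at most $N=2DW|\Sigma|(D|\Sigma|+1)^K$ estimates. By Hoeffding's inequality, $O(\tau^{-2}\log(2N/\delta))$ fresh strings per level make them all accurate with probability $1-\delta$. We stop the algorithm if some level acquires more than $W$ nodes. The time is then a polynomial in $N$ and $1/\tau$, multiplied by $\log(2/\delta)$. This gives $C(w,k)=O(K+w(b+\log 2w))$. ∎

## 6. A CONVERSE

**Definition 6.1.** Let $G$ be a leveled edge-labeled graph. Choose levels $t_0\le\dots\le t_{D'}$, sets $Q'_i\subseteq Q_{t_i}$, an alphabet $\Sigma'$, and a word $u_{i,\sigma}$ on $(t_{i-1},t_i]$ for every $i$ and every $\sigma\in\Sigma'$. A graph with levels $Q'_0,\dots,Q'_{D'}$ is a *minor* of $G$ if each of its edges $q\xrightarrow{\sigma}q'$ into level $i$ satisfies $q\xrightarrow{u_{i,\sigma}}q'$ in $G$. The empty word joins each state to itself.

Thus one may delete states and edges, abbreviate words by letters, and insert levels at which the state does not change. These operations preserve determinism. They increase neither the width nor the length of the longest counter.

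**Theorem 3.** *Let $\mathcal G$ be a class of graphs closed under minors, and let $\mathcal M$ be the class of all automata whose graphs lie in $\mathcal G$. Then $\mathcal M$ is polynomially SQ-learnable if and only if the widths and the counter lengths in $\mathcal G$ are both bounded. In that case it is learnable in polynomial time. If the widths are bounded and the counter lengths are not, then even the APFAs in $\mathcal M$ are not polynomially SQ-learnable.*

*Proof.* The positive statements are Theorem 1. For the rest, let $p$ be a prime and let $I\subseteq\{1,\dots,n\}$ have $k$ elements. Let $P_I$ be the uniform distribution on the strings $(a_1,\dots,a_n,y)\in\mathbb Z_p^{n+1}$ with $y=\sum_{i\in I}a_i$. We first show that for every $k$ there is a prime $p$ such that all the $P_I$ are generated in $\mathcal M$, with width independent of $n$.

Suppose that the widths are at most $w$ and the counter lengths are unbounded. Take a counter of length $kw$ and modulus $c\le w$, and a prime $p$ dividing $c$. Split its stages into $k$ groups of $w$, one group for each position in $I$. At such a position, the letter $a\in\{0,\dots,p-1\}$ abbreviates the word that increments the counter in the first $a$ stages of the group and preserves it in the others. At all other positions use the empty word. Keep only the states of the counter and the intended edges. The APFA that starts at residue $0$, emits $n$ uniform letters, and then emits its residue modulo $p$ generates $P_I$.

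Suppose instead that the widths are unbounded. Take $p=2$ and $2^k$ states from one level, and use only empty words. Index these states by $z\in\mathbb Z_2^I$ and start uniformly. State $z$ emits $z_i$ at each position $i\in I$, the sum of the $z_i$ at the last position, and uniform bits elsewhere. This also generates $P_I$.

Let $U$ be the uniform distribution and $f_I=P_I/U-1$. The function $f_I$ is the sum of the $p-1$ nontrivial powers of the character $\exp\big(2\pi\sqrt{-1}\,(y-\sum_Ia_i)/p\big)$. Hence the $f_I$ are orthogonal in $L_2(U)$ and have squared norm $p-1$. By Bessel's inequality, $\mathbb E_U\phi$ is a valid answer to a query $\phi$ for all but at most $p/\tau^2$ sets $I$. Let the oracle give this answer whenever it is valid.

Fix the random choices of a learner that makes $r$ queries. Its output is the same for all but $rp/\tau^2$ sets $I$. Distinct $P_I$ are at $L_1$ distance at least $1$, so by Pinsker's inequality this output is $\frac1{10}$-good for at most one of them. Averaging over the random choices gives
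$$rp/\tau^2+1\ge\tfrac23\tbinom nk .$$
Since $k$ is arbitrary, $r$ and $1/\tau$ cannot both be polynomially bounded. ∎

This lower bound is unconditional, but it applies only to statistical queries. The same constructions allow noise in the last symbol. A polynomial-time learner of any kind would therefore predict noisy $k$-sparse sums modulo a prime in time $O_k(n^C)$, with $C$ independent of $k$. No such algorithm is known.

The exponent in Theorem 1 must grow with both parameters, at least for statistical queries. For $p=2$, the distribution $P_I$ has an APFA of width two with no counter of length $k+1$. It also has an APFA of width $k+1$ with no counter at all, which keeps the sum as an integer.

## 7. APPLICATIONS

### 7.1. *Read-Once Branching Programs*

An ordered read-once branching program is a deterministic leveled graph with a start state, all transitions defined, and a label in $\{0,1\}$ on each state of the last level. It is *monotone* [8] if the states of each level can be ordered so that every letter acts as a nondecreasing map. A monotone program has no counter, since there is only one increasing bijection between two finite ordered sets.

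**Corollary 7.1.** *Fix $w$ and $k$. Programs of width $w$ with no counter of length $k$, reading their variables in a known order, are learnable from random examples under any unknown product distribution. This holds with classification noise of any rate at most $\nu<1/2$, in time polynomial in $D$, $|\Sigma|$, $1/\varepsilon$, $1/(1-2\nu)$, and $\log(1/\delta)$. In particular, it holds for monotone programs of any constant width.*

*Proof.* Labeled examples are generated by an automaton on a subgraph of the program, with one more level that emits the label and leads to a single state. Theorem 1 and Pinsker's inequality give a hypothesis $H$ with $L_1$ error at most $(1-2\nu)\varepsilon$. Predict the label that is more likely under $H$. An input $u$ on which this prediction is wrong contributes at least $(1-2\nu)\Pr[u]$ to the $L_1$ error. ∎

### 7.2. *Identification from Marginals*

**Corollary 7.2.** *Let $M$ and $M'$ have the same depth and alphabet, width at most $w$, and no counter of length $k$. With $K$ and $b$ from Theorem 2 for the parameters $2w$ and $k$,*
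$$\|P^M-P^{M'}\|_1\le(2D|\Sigma|)^b\max_{\pi\text{ of order}\le K}|P^M(\pi)-P^{M'}(\pi)| .$$

*Proof.* A counter is connected, so the disjoint union of the two automata has no counter of length $k$. Apply Theorem 2 to the union with $x=(\beta,-\beta')$. ∎

In particular, two such sources with the same marginals of order $K$ are identical, whatever their depth.

## 8. DIRECTIONS FOR FURTHER RESEARCH

In a nondeterministic graph, Definition 2.1 allows the paths that read one word to share states. Does Theorem 1 remain true if only counters along disjoint paths are excluded? That would cover planar graphs, such as banded alignment models. By Lemma 5.2 it would suffice to prove the block inequality for them.

It would also be valuable to have one theorem containing both Theorem 1 and the theorem of [21], in which only counters on indistinguishable states are excluded. Finally, the correct dependence of the exponent on the width is open.

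## APPENDIX: PROOFS OF TECHNICAL LEMMAS

The *cost* of a linear combination is the sum of the absolute values of its coefficients.

### A.1. *Proof of Lemma 5.1*

We use the following consequence of Simon's factorization forest theorem [22].

**(S)** If $\mathcal H$ is a finite semigroup and $\ell\ge3$, then every sequence of at least $\ell^{9|\mathcal H|}$ elements of $\mathcal H$ contains $\ell$ consecutive nonempty segments whose products all equal the same idempotent.

The support of a nonnegative square matrix is a relation, and supports multiply by composition. Call a relation *acyclic* if it has no cycle through two or more distinct points. Loops are allowed. An *acyclic semigroup* is a set of acyclic relations that is closed under composition and under taking subrelations.

Given finite indexed families $\mathcal C_1,\dots,\mathcal C_m$ of matrices, a *term* is a product whose $j$th factor is either a member of $\mathcal C_j$ or the sum of all its members. A term is *blind* if at least one factor is such a sum.

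**Lemma A.1.** *For every $n$ there is an $m_n$ with the following property. Let $S$ be an acyclic semigroup on at most $n$ points. Let $\mathcal C_1,\dots,\mathcal C_m$, with $m\ge m_n$, be families of at most $N$ nonnegative matrices with supports in $S$. Then every product $C_1\cdots C_m$ with $C_j\in\mathcal C_j$ is a linear combination of blind terms, with cost bounded in terms of $n$ and $N$.*

*Proof.* It suffices to treat $m=m_n$. For $n=0$ all matrices are empty, and we take $m_0=1$. Let $n\ge1$ and $m'=m_{n-1}$. By (S), choose $R$ so that any sequence of $R$ relations on $n$ points contains $3m'+2$ consecutive nonempty segments with the same idempotent product. Put $m_n=2R$.

*Case 1: there is a nonempty proper subset $V$ of the points that no relation in $S$ leaves.* All the matrices are then block triangular, and taking either diagonal block respects sums and products. Write the given product as $XY$, where $X$ contains the first $m'$ factors.

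Apply the induction hypothesis to the two diagonal blocks. It gives combinations $X'$ and $Y'$ of blind terms, of bounded cost, such that the diagonal block of $X-X'$ outside $V$ vanishes and the diagonal block of $Y-Y'$ on $V$ vanishes. All nonzero columns of $X-X'$ then lie in $V$, while the rows of $Y-Y'$ in $V$ are zero. Thus $(X-X')(Y-Y')=0$, and
$$XY=X'Y+XY'-X'Y'.$$

*Case 2: there is no such subset.* Then for all $p\ne q$ some relation in $S$ contains $(q,p)$. We need three facts.

(F1) *If $f,g\in S$ and $(p,q)\in fg$, then there is exactly one midpoint $r$ with $(p,r)\in f$ and $(r,q)\in g$.* Suppose that $r\ne r'$ are midpoints. Take $h\in S$ containing $(q,p)$, or the identity if $p=q$. Then $ghf\in S$ contains both $(r,r')$ and $(r',r)$, which is impossible.

Call a relation *deficient* if it lacks some loop.

(F2) *A relation in $S$ that is not deficient is the identity, and a product with a deficient factor is deficient.* If $f$ has all loops and contains $(p,q)$, then both $p$ and $q$ are midpoints for $(p,q)$ in $ff$, so $p=q$. Next, suppose that $fg$ has all loops, and let $r(p)$ be the midpoint for $(p,p)$. The map $r$ is injective, since $r(p)=r(p')$ puts $(p,p')$ and $(p',p)$ in $fg$. It is therefore a permutation contained in $f$, and by acyclicity it is the identity. Hence $f$ and $g$ have all loops.

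(F3) *If $e\in S$ is idempotent and $(p,r),(r,q)\in e$, then $(r,r)\in e$.* Since $(p,q)\in e^3$, there is a path $p,r_1,r_2,q$ in $e$. Both $r_1$ and $r_2$ are midpoints for $(p,q)$ in $ee$, so both equal $r$.

Now let $C\in\mathcal C_j$ have a support that is not deficient. By (F2), $C$ is diagonal. Let $E$ be the sum of all such members of $\mathcal C_j$, and put $\lambda=\min_pC_{pp}/E_{pp}\in(0,1]$. Then
$$C=(C-\lambda E)+\lambda\sum_{C'\in\mathcal C_j}C'-\lambda\sum_{C'\text{ deficient}}C' .$$
The matrix $C-\lambda E$ is nonnegative, and its support is deficient and lies in $S$.

Make this substitution at every odd position whose factor is not already deficient. Apart from a combination of blind terms of bounded cost, we are left with boundedly many products
$$\pm X_1C_2X_3C_4\cdots X_{2R-1}C_{2R}.$$
Here each $X_j$ is nonnegative, has deficient support in $S$, and is a combination of members of $\mathcal C_j$ of cost at most $N+1$.

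Fix one such product, and apply the choice of $R$ to the supports of the pairs $X_{2i-1}C_{2i}$. We obtain consecutive segments
$$F_0\,F'_0\;Y_1\;F_1\,F'_1\;Y_2\ \cdots\ Y_{m'}\;F_{m'}\,F'_{m'}$$
that all have the same idempotent support $e$. By (F2), the set $V$ of points at which $e$ has a loop is a proper subset. Let $\Pi$ be the diagonal projection onto $V$. By (F3),
$$F_iF'_i=F_i\,\Pi\,F'_i. \tag{3}$$

Write $Y_i=Z_iC_{j_i}$, where $j_i$ is the even position at which $Y_i$ ends. Consider the families
$$\mathcal C'_i=\big(\Pi F'_{i-1}Z_i\,C\,F_i\Pi\ :\ C\in\mathcal C_{j_i}\big),\qquad1\le i\le m'.$$
Their supports lie in the acyclic semigroup $\{f\in S:f\subseteq V\times V\}$. By induction, the product of the members with $C=C_{j_i}$ is a combination of blind terms of these families, with bounded cost.

Multiply this identity by $F_0$ on the left and by $F'_{m'}$ on the right. By (3), all the projections can then be removed. Restoring the factors outside the segments and expanding the $X_j$ gives a combination of blind terms of the original families, with bounded cost. ∎

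*Proof of Lemma 5.1.* Identify each $Q_t$ with a subset of $\{1,\dots,w\}$ and pad the matrices with zeros. To an interval $(s,t]$ assign the set of supports of the matrices $A(u)$, for words $u$ on $(s,t]$. Concatenating intervals multiplies these sets in the semigroup $\mathcal H$ of all sets of relations on $w$ points.

Put $\ell=\max(k,m_w,3)$, and choose $a(w)$ so that $m=(2k)^{a(w)}\ge\ell^{9|\mathcal H|}$ for all $k\ge1$. By (S), among any $m$ consecutive blocks there are $\ell$ consecutive segments, each a union of blocks, that have the same set of supports $S_0=S_0S_0$.

Every $f\in S_0$ is acyclic. Indeed, if $f$ had a cycle through $c\ge2$ distinct states, then $f^c\in S_0$ would have a loop at each of them. Words with supports $f^c$ and $f$ in each of $k$ consecutive segments would form a counter of length $k$. The subrelations of members of $S_0$ therefore form an acyclic semigroup $S$.

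We first prove (1) with the first $n=m_w$ segments in the role of the blocks. For finitely many vectors $y_u$ in a seminormed space of dimension at most $w^2$, there is a set $G$ of indices with
$$\sum_u\|y_u\|\le2w^2\Big\|\sum_{u\in G}y_u\Big\| .$$
To see this, take an Auerbach basis of the normed quotient. Its coordinate functionals satisfy $|\varphi_i(y)|\le\|y\|\le\sum_i|\varphi_i(y)|$. Choose $i$ maximizing $\sum_u|\varphi_i(y_u)|$, and keep the indices of the sign that contributes more.

Apply this to the matrices $A(u_1)$ of the first segment, with the seminorm $X\mapsto\sum_{u_2,\dots,u_n}|xXA(u_2)\cdots A(u_n)|$. Then treat each later segment in the same way. Writing $A(G)=\sum_{u\in G}A(u)$, we obtain sets of words $G_1,\dots,G_n$ with
$$\sum_u|xA(u)|\le(2w^2)^n\,|xA(G_1)\cdots A(G_n)| .$$

Partition the words of segment $j$ according to their support and their membership in $G_j$. Let $\mathcal C_j$ consist of the sums of $A(u)$ over the parts. This family has at most $2^{w^2+1}$ members, their supports lie in $S$, and their sum is the all-star matrix of the segment. Each $A(G_j)$ is a sum of members.

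By Lemma A.1, the product $A(G_1)\cdots A(G_n)$ is a combination of blind terms with cost bounded in terms of $w$. If $X$ is a blind term whose $j$th factor is the sum of $\mathcal C_j$, then the triangle inequality bounds $|xX|$ by the $j$th summand on the right of (1). This proves (1) for the $n$ segments, with a constant $\Gamma(w)$.

Finally, apply this inequality to $xA(u')$ for every word $u'$ that precedes the segments, and add the results. Use the seminorm $y\mapsto\sum_{u''}|yA(u'')|$, where $u''$ ranges over the words that follow the segments. By the triangle inequality, the summand in which a whole segment is erased is at most the summand in which only its first block is erased. This gives (1) for the $m$ original blocks. ∎

### A.2. *Proof of Lemma 5.2*

**Notation.** Given a seminorm $|\cdot|$ at level $T$, its *pull-back* to a level $t\le T$ is $\|y\|_t=\sum_u|yA(u)|$, summed over the words on $(t,T]$. For $t\le t'\le T$ and any pattern $\pi$ on $(t,t']$,
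$$\sum_{u\text{ on }(t,t']}\|yA(u)\|_{t'}=\|y\|_t,\qquad\|yA(\pi)\|_{t'}\le\|y\|_t. \tag{4}$$
We usually omit the level and call $\|y\|$ the norm of $y$. Distances refer to this seminorm. For a vector $y$ at level $r\le t$, let $J_t^K(y)$ be the set of all $yA(\pi)$ with $\pi$ a pattern on $(r,t]$ of order at most $K$.

Let $U$ and $U'$ be subspaces at levels $t<t'$. We say that $(U,U')$ has *leakage at most $\lambda$* if
$$\sum_{u\text{ on }(t,t']}\operatorname{dist}(zA(u),U')\le\lambda\|z\|\qquad\text{for all }z\in U .$$

**(C)** *If each of $(U_0,U_1),\dots,(U_{n-1},U_n)$ has leakage at most $\lambda$, then $(U_0,U_n)$ has leakage at most $2n\lambda$.*

Indeed, at the level of $U_{i-1}$ replace each $zA(u)$ by a nearest point of $U_{i-1}$. That point has norm at most $2\|zA(u)\|$. By (4), the total distance grows by at most $2\lambda\|z\|$ in passing to the level of $U_i$.

**The inductive statement.** Put $K_d=(2m)^d$. We prove the following for $d=0,\dots,w$, with constants $L_d\ge1$ defined below.

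> **Claim $(d)$.** Let $s<T$, a seminorm at level $T$, a vector $x$ at level $s$, and $\Delta>0$ be arbitrary. Suppose that
>
> (a) every vector of $J_T^{K_d}(x)$ has norm at most $\Delta$, and
>
> (b) for each $s<t<T$, the set $J_t^{K_d}(x)$ lies within distance $\Delta$ of a subspace of dimension at most $d$.
>
> Then $\|x\|_s\le L_d\Delta$.

For $d=w$ condition (b) always holds, so Claim $(w)$ gives (2) once we check that $L_w\le L$.

Claim $(0)$ holds with $L_0=|\Sigma|$, because $\|x\|_s=\sum_\sigma\|xA_{s+1}(\sigma)\|_{s+1}$.

Let $d\ge1$, and write $K'=K_{d-1}$ and $L'=L_{d-1}$. Set
$$\gamma=\frac1{4m^2\Gamma},\qquad\eta=\frac{\gamma^2}{6DL'^2},\qquad\rho=(2/\eta)^w,\qquad L_d=\rho^{2m+1}.$$
Since $2/\eta=192m^4\Gamma^2DL'^2$, induction gives $L_d\le(192m^4\Gamma^2D|\Sigma|)^{(9wm)^d}$, as required.

Suppose that Claim $(d)$ fails. After scaling, (a) and (b) hold with
$$\|x\|_s=1,\qquad\rho^{2m}\Delta<1/\rho\le\gamma. \tag{5}$$

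**Step 1: separated sequences and grades.** Call a sequence $y_1,\dots,y_n$ of vectors at one level *separated* if each has norm at most $1$ and is at distance more than $\eta$ from the span of its predecessors. Then $n\le w$, and
$$\sum_i|a_i|\le\rho\,\Big\|\sum_ia_iy_i\Big\|. \tag{6}$$
Indeed, if $z=\sum_ia_iy_i$, then $|a_n|\le\|z\|/\eta$ and $\|z-a_ny_n\|\le(1+1/\eta)\|z\|$. Iterating gives $\sum_i|a_i|\le((1+1/\eta)^n-1)\|z\|$.

Given a set of vectors of norm at most $1$, any separated sequence can be extended by elements of the set until the whole set is within $\eta$ of its span. We call the resulting sequence *maximal*.

A vector at level $t$ has *grade $g$* if it is a linear combination of elements of $J_t^{gK'}(x)$ of cost at most $\rho^g$. A subspace has grade $g$ if all its vectors of norm at most $1$ do. We use two facts.

**(G)** *Let $Y$ be a set of vectors of grade $g$ and norm at most $1$. The vectors of $\bigcup_{y\in Y}J_t^{K'}(y)$ have norm at most $1$ and grade $g+1$. The span of any separated sequence of them also has grade $g+1$.*

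These vectors are combinations of elements of $J_t^{(g+1)K'}(x)$ of cost at most $\rho^g$, so (G) follows from (4) and (6).

**(D)** *For $s<t<T$, a separated sequence of vectors of grade at most $2m$ has length at most $d$.*

Each such vector is within $\rho^{2m}\Delta$ of the subspace in (b). Any $d+1$ points of that subspace are linearly dependent. So $d+1$ of the vectors would have a combination of cost $1$ and norm at most $\rho^{2m}\Delta$, contradicting (5) and (6).

**Step 2: one stretch.** *Let $U$ be a subspace of grade $g\le2m-2$ at a level $a\in[s,T]$, and suppose that it contains a vector of nonzero norm. Then there are a level $b\in(a,T]$ and a subspace $U'$ of grade $g+2$ at level $b$ such that*

(i) *$\|z\bar A_{a,b}\|\le\gamma\|z\|$ for all $z\in U$, and*

(ii) *$(U,U')$ has leakage at most $\gamma$.*

By (a) and (5), property (i) holds for $b=T$. It fails for $b=a$. Let $b$ be the first level at which it holds. Choose $v\in U$ of norm $1$ with $\|v\bar A_{a,b-1}\|>\gamma$, and put $v_t=v\bar A_{a,t}$. These vectors have grade $g$, and by (4),
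$$\gamma<\|v_t\|\le1\qquad(a\le t<b). \tag{7}$$

For each $a<t<b$ choose a maximal separated sequence in $J_t^{K'}(v)$. By (D) its length is at most $d$. Call $t$ *full* if the length equals $d$. Let $t_1<\dots<t_{n-1}$ be the full levels, and put $t_0=a$ and $t_n=b$.

Let $W_0=U$, and for $0<i<n$ let $W_i$ be the span of the sequence chosen at $t_i$. These subspaces have grade $g+1$. For $1\le i\le n$ put
$$S_i=J_{t_i}^{K'}(v_{t_{i-1}})\ \cup\bigcup_{z\in W_{i-1},\ \|z\|\le1}J_{t_i}^{K'}(z).$$
Let $U'=W_n$ be the span of a maximal separated sequence in $S_n$. By (G), the subspace $U'$ and all vectors of all the $S_i$ have grade $g+2$. Moreover,
$$S_i\text{ lies within }\eta\text{ of }W_i\qquad(1\le i\le n). \tag{8}$$
For $i=n$ this holds by construction. For $i<n$, a vector at greater distance would extend a separated sequence of length $d$, contrary to (D).

Fix $i$. On the levels from $t_{i-1}$ to $t_i$, let $\|\cdot\|'$ be the pull-back of the seminorm $\operatorname{dist}(\cdot,W_i)$ at level $t_i$. By (4), $\|\cdot\|'\le\|\cdot\|$. We apply Claim $(d-1)$ twice on this interval, with this seminorm. In both applications, condition (a) is supplied by (8).

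First take the vector $v_{t_{i-1}}$. No level $t$ strictly inside the interval is full, so $J_t^{K'}(v_{t_{i-1}})\subseteq J_t^{K'}(v)$ lies within $\eta$ of a subspace of dimension at most $d-1$. Claim $(d-1)$ and (4) give
$$\|v_t\|'\le L'\eta\qquad(t_{i-1}\le t\le t_i). \tag{9}$$

Next take $z\in W_{i-1}$ with $\|z\|\le1$, and let $t_{i-1}<t<t_i$. By (7), the single vector $v_t$ is a separated sequence. Extend it maximally by elements of $J_t^{K'}(z)$. By (D), the span $V$ has dimension at most $d$. By (7) and the Hahn–Banach theorem, there is a linear functional $\varphi$ with $\varphi(v_t)=1$ and $|\varphi(y)|\le\|y\|/\gamma$ for all $y$.

Every $y\in J_t^{K'}(z)$ is within $\eta$ of some $y'\in V$, and $\|y'\|\le2$. The vector $y'-\varphi(y')v_t$ lies in $V\cap\ker\varphi$, which has dimension at most $d-1$. By (9),
$$\big\|y-(y'-\varphi(y')v_t)\big\|'\le\eta+2L'\eta/\gamma\le3L'\eta/\gamma .$$
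Claim $(d-1)$ now gives
$$\|z\|'\le3L'^2\eta/\gamma=\gamma/(2D).$$
This says that $(W_{i-1},W_i)$ has leakage at most $\gamma/(2D)$. Since $n\le D$, fact (C) gives (ii).

**Step 3: the contradiction.** Let $V_0$ be the span of $x$, at level $b_0=s$. It has grade $0$. Apply Step 2 repeatedly to obtain subspaces $V_j$ of grade $2j$ at levels $b_0<b_1<\dots<b_m\le T$. By (C),
$$\sum_{u\text{ on }(s,b_j]}\operatorname{dist}(xA(u),V_j)\le2j\gamma<1=\sum_{u\text{ on }(s,b_j]}\|xA(u)\|. \tag{10}$$
Thus each $V_j$ contains a vector of nonzero norm, and all $m$ applications are legitimate.

Apply (1) to $x$, the levels $b_0,\dots,b_m$, and the seminorm $\|\cdot\|_{b_m}$. By (4), its left side is $1$ and its $j$th summand is
$$\sum_{u'\text{ on }(s,b_{j-1}]}\big\|xA(u')\bar A_{b_{j-1},b_j}\big\|_{b_j}.$$
Replace each $xA(u')$ by a nearest point of $V_{j-1}$. By (4) and (10), this changes the sum by at most $2(j-1)\gamma$. The nearest points have total norm at most $2$, so by (i) they contribute at most $2\gamma$. Each summand is therefore at most $2m\gamma$, and (1) gives
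$$1\le2m^2\gamma\,\Gamma=\tfrac12 .$$
This contradiction proves Claim $(d)$, and with it the lemma. ∎
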